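# Can Irregular Truncation Reverse the Sign of Estimated Dependence?

Claude

*Autonomous unpublished manuscript*

## Abstract

The model $\log h(x,y)=\mathbf f(x)+\mathbf g(y)+\theta xy$ has been proposed as a first-order description of dependence for data truncated to a non-rectangular region. This work asks whether the fitted $\theta$ has the correct sign, in the limit of large samples and then small bandwidths, when the true density is totally positive but lies outside the model. The region is taken to be the interior of its closure, and densities are bounded above and away from zero.

If the region contains a certain pattern on a $3\times3$ grid, the limit can be any real number, however strong the positive dependence is required to be. For regions whose vertical cross-sections are intervals, or are nested, this pattern is the only obstruction. Without it, the truncated distribution dominates its quasi-independent fit in the concordance order. A convex region therefore preserves the sign exactly when its cross-sections are nested. On a region with interval cross-sections which contains the pattern, every differentiable functional that recovers $\theta$ under the model and preserves the sign loses an unbounded factor in efficiency.

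**Keywords:** Truncated data; semiparametric method; misspecification; total positivity; quasi-independence; concordance order.

## 1 Introduction

Suppose that large values of $X$ go with large values of $Y$ in every part of the plane, and that pairs are recorded only when they fall in a known region $\mathcal A$. Will a likelihood fit that correctly accounts for the truncation report positive dependence? We show that the answer is decided by the shape of $\mathcal A$.

The question comes from Schafer (2006), who estimates the joint density of redshift and absolute magnitude of quasars using the model

$$\log h(x,y)=\mathbf f(x)+\mathbf g(y)+\theta xy, \tag{1}$$

with $\mathbf f$ and $\mathbf g$ unspecified. The sign of $\theta$ gives the direction in which the luminosity function evolves. The term $\theta xy$ is offered only as an approximation, so the meaning of that sign when (1) is false matters.

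A natural standard is total positivity (TP2):

$$h(x,y)\,h(x',y')\ge h(x,y')\,h(x',y)\qquad\text{for } x<x',\ y<y'. \tag{2}$$

For smooth $h$, this says that the local dependence function $\gamma=\partial^2\log h/\partial x\,\partial y$ of Holland and Wang (1987) is nonnegative. Model (1) is the case $\gamma\equiv\theta$. One would expect a constant fitted to a positive $\gamma$ to be positive.

On a rectangle this follows from Lehmann (1966), who showed that (2) implies positive quadrant dependence. Under truncation, independence is replaced by quasi-independence, meaning that $h$ factorizes on $\mathcal A$ (Goodman 1968; Tsai 1990). For triangular contingency tables, Sarkar (1989) interpreted quasi-independence as the case of least ordinal association among tables satisfying (2), and Tsai and Sen (1995) developed a test against such alternatives. We claim no novelty for rectangles or triangles.

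Efron and Petrosian (1999) tested independence under double truncation, and Tenzer, Mandel and Zuk (2019) did so on general regions. These papers do not determine which regions preserve the direction of a likelihood fit. There is also an analogy with the negative weights found in two-way fixed effects regression by de Chaisemartin and D'Haultfœuille (2020). Those arise even in complete tables, from the timing of a treatment, whereas the reversal here cannot occur without truncation.

Our criterion involves a configuration that we call an unfilled figure eight. On any region containing one, the fitted $\theta$ can take any value. Conversely, when the vertical cross-sections are intervals, or are nested, its absence guarantees the correct sign. This gives a complete answer for double truncation, with no monotonicity or continuity assumed of the limits. The region used for the simulations in Schafer (2006) satisfies the criterion, while the region of the quasar sample does not.

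Section 2 identifies the limit of the estimator and constructs the reversals. Section 3 proves the converse and shows what it costs to protect the sign. Section 4 applies the criterion to particular regions, and Section 5 discusses what remains open.

## 2 The Model

A *region* is a nonempty set $\mathcal A\subset(0,1)^2$ which is the interior of its closure. Its cross-sections are $\mathcal A(x,\cdot)=\{y:(x,y)\in\mathcal A\}$. We call $\mathcal A$ *doubly truncated* if each cross-section is an interval or is empty. We call it *nested* if, of any two cross-sections, one contains the other.

Throughout, $h$ is a Borel function on $[0,1]^2$, bounded above and away from zero. Its normalization is irrelevant. The observations have law $P$, with density $p=h1_{\mathcal A}/\int_{\mathcal A}h$.

### 2.1 The Limit of the Estimator

The population profile log likelihood for (1) is

$$L(\theta)=\sup_{\mathbf f,\mathbf g}\Big\{\mathrm E_P\,u-\int_{\mathcal A}e^{u}\Big\},\qquad u=\mathbf f(x)+\mathbf g(y)+\theta xy,$$

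where $\mathbf f$ and $\mathbf g$ are continuous. Let $\Gamma$ be the set of laws with the same marginals as $P$. Put $H(Q)=\int q\log q$ if $Q$ has a density $q$ on $\mathcal A$, and $H(Q)=\infty$ otherwise. The minimizer $Q_0$ of $H$ over $\Gamma$ is the *quasi-independent fit*. The following is a standard form of entropy duality; compare Csiszár (1975).

**Lemma 1.** *We have*

$$L(\theta)=-1+\min_{Q\in\Gamma}\big\{H(Q)+\theta\,(\mathrm E_PXY-\mathrm E_QXY)\big\}, \tag{3}$$

*and $L$ is unchanged if bounded Borel $\mathbf f,\mathbf g$ are allowed. It has a unique maximizer $\theta^*$, whose sign is that of $\mathrm E_PXY-\mathrm E_{Q_0}XY$.*

*Proof.* Optimizing over an additive constant turns the criterion into

$$\mathrm E_Pu-\log\int_{\mathcal A} e^u-1=\min_Q\{H(Q)+\mathrm E_Pu-\mathrm E_Qu\}-1,$$

with the minimum over all laws on the square. Restricting $Q$ to $\Gamma$ gives "$\le$" in (3), for bounded Borel $\mathbf f,\mathbf g$ as well. The laws form a weakly compact convex set, and $H$ is convex and lower semicontinuous, so the minimax theorem (Sion 1958) gives equality.

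The minimizer $Q_\theta$ is unique by strict convexity, and hence is continuous in $\theta$ by compactness. Thus $L$ is concave with derivative $\mathrm E_PXY-\mathrm E_{Q_\theta}XY$. It remains to prove that there is exactly one maximizer.

For $B\subset\mathcal A$ of positive area, let $\chi$ be the indicator that $(x,y)$, $(x,y')$, $(x',y)$ and $(x',y')$ all lie in $B$. Set

$$D_B(x,y)=\iint \operatorname{sgn}\{(x-x')(y-y')\}\,\chi\,dx'dy'.$$

By symmetry, $D_B$ has zero marginals and $\int xy\,D_B=\frac14\int|x-x'||y-y'|\chi$. This is positive, since $\int\chi\ge|B|^4$ by Cauchy–Schwarz. Inserting $p\pm\epsilon D_{\mathcal A}$ in (3) shows that $L(\theta)\to-\infty$ as $|\theta|\to\infty$.

If $\theta_1\ne\theta_2$ were both maximizers, then $Q_{\theta_1}$ would attain the minimum in (3) for both. Let $q$ be its density, and take $B=\{1/K\le q\le K\}$ with $K$ large. Differentiating along $q+\epsilon D_B$ gives $\int D_B\log q=\theta_i\int xy\,D_B$ for $i=1,2$, which is impossible. □

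We use one elementary fact repeatedly. If finite concave functions on the line converge pointwise to a function with a unique maximizer, then their maximizers converge to it.

**Remark 1.** Schafer's estimator fits local polynomials $\mathbf a_i,\mathbf b_i$ around grid points $u_i,v_i$. It uses weights $K_i(x),K_i'(y)\ge0$ which sum to one over $i$ and vanish at distances greater than $\lambda$ from the grid point. Theorem 3 of that paper identifies the large-sample limit as the maximizer of

$$\mathrm E_P\Big[\sum K_i\mathbf a_i+\sum K'_i\mathbf b_i+\theta XY\Big]-\int_{\mathcal A}e^{\theta xy}\sum K_ie^{\mathbf a_i}\sum K_i'e^{\mathbf b_i},$$

with a normalization of the intercepts.

Let $L_\lambda(\theta)$ be the profile of this concave criterion. Jensen's inequality gives $L_\lambda\le L$. The choices $\mathbf a_i\equiv\mathbf f(u_i)$ and $\mathbf b_i\equiv\mathbf g(v_i)$ give $\liminf_{\lambda\to0}L_\lambda\ge L$. Hence the large-sample limit of $\hat\theta$ tends to $\theta^*$ as $\lambda\to0$.

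**Remark 2.** The proof of (3) also applies when Lebesgue measure on $\mathcal A$ is replaced by a finite measure $R$ with $dP/dR$ bounded, densities being taken relative to $R$. In particular it applies to a positive table on a finite set of grid points. If $xy$ is not additive on that set, the usual likelihood equations show that the fitted parameter is $\theta$ exactly when some table $f_ig_je^{\theta x_iy_j}$ has the same margins and the same $xy$-moment.

### 2.2 Figure Eights

We begin with an example, rescaled to $[0,6]^2$. Let $\mathcal A=(0,2)^2\cup(1,6)^2$, and let $h=7$ on $[0,1]^2$ and $h=1$ elsewhere. This $h$ is TP2. Cut both axes at 1 and 2. Then $P$ and $Q_0$ are uniform on each block, with masses

$$\frac1{34}\begin{pmatrix}7&1&\cdot\\1&1&4\\\cdot&4&16\end{pmatrix}\qquad\text{and}\qquad\frac1{34}\begin{pmatrix}6&2&\cdot\\2&2/3&10/3\\\cdot&10/3&50/3\end{pmatrix}.$$

Indeed, the margins agree, and the second table factorizes with both factors proportional to $(3,1,5)$. The block midpoints are $1/2$, $3/2$ and $4$, which gives $\mathrm E_PXY-\mathrm E_{Q_0}XY=-19/204$. Therefore $\theta^*<0$.

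To isolate the cause, take a $3\times3$ grid with $x_2$ strictly between $x_1$ and $x_3$, and $y_2$ strictly between $y_1$ and $y_3$. Write $ij$ for $(x_i,y_j)$. If the six points $11,12,32,33,23,21$ belong to $\mathcal A$, we call them a *figure eight*. Joined in this order, they trace two rectangular loops which meet at the *crossing* $22$. The points $13$ and $31$ are the *outer corners*.

$$\begin{matrix}\circ&\bullet&\bullet\\ \bullet&\times&\bullet\\ \bullet&\bullet&\circ\end{matrix}$$

The figure eight is *filled* if $\mathcal A$ contains the crossing ($\times$) and at least one outer corner ($\circ$). In the example, both outer corners are missing.

### 2.3 Reversing the Sign

**Theorem 1.** *Suppose a region contains an unfilled figure eight. For every $M>0$ and every real $\theta_0$, there is a smooth positive $h$ with $\gamma\ge M$ on the whole square and $\theta^*=\theta_0$. The same holds with $\gamma\le-M$.*

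*Proof.* Reflection in $y$ changes the signs of $\gamma$ and $\theta^*$. Since we prove both assertions, we may assume that the $x_i$ and the $y_j$ are increasing.

Let $C$ equal $+1$ at $11,32,23$ and $-1$ at $12,33,21$. It has zero margins, and $\Delta=\sum C_{ij}x_iy_j$ is the difference between the areas of the two loops. The missing points share no coordinate, and each is a limit of points outside the closure of $\mathcal A$. After a small perturbation, then, no grid point lies on $\partial\mathcal A$, and $\Delta\neq0$. Let $E$ be the set of grid points in $\mathcal A$.

*Step 1: a table.* We construct a positive $3\times3$ array $w$ with two properties. Its four adjacent log odds ratios all exceed $M$ (or are all below $-M$), and its restriction to $E$ has fitted parameter $\theta_0$. By Remark 2, the second property holds if $w$ has, on $E$, the margins and $xy$-moment of some $q_{ij}=f_ig_je^{\theta_0x_iy_j}$.

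Multiplying $q_{22}$ by $e^\tau$, and $q_{13}$ and $q_{31}$ by $e^{-2\tau}$, adds $\tau$ to all four log odds ratios. Call the result $q'$, where $\tau$ has the desired sign and $|\tau|>M+|\theta_0|$. There are three cases.

(a) *None of $13,22,31$ lies in $E$.* Take $w=q'$.

(b) *Exactly one of them, $ij$, lies in $E$.* This point completes a rectangle with three points of the figure eight. Subtracting a multiple of $C$ from the alternating signs on that rectangle gives an array $D$ on $E$ with zero margins, zero $xy$-moment and $D_{ij}=1$. Take $f_i=g_j=\epsilon$ and the other factors equal to one. Set

$$w=q+(q'_{ij}-q_{ij})D\ \text{ on }E,\qquad w=q'\ \text{ off }E.$$

The correction is $O(\epsilon^2)$, while each of the six entries on the figure eight is at least a constant times $\epsilon$. Hence $w/q'\to1$ entrywise, and any small $\epsilon$ will do.

(c) *Only $22$ is missing.* Reflection produces a pattern of the same kind, so we need only treat the positive sign. Put $t_{ij}=(x_i-x_2)(y_j-y_2)$. It vanishes except at the four corners of the grid, and it differs from $xy$ by an additive function. The values $t_{11}$ and $t_{33}$ are positive and distinct, say $t_{11}<t_{33}$, while $t_{13}$ and $t_{31}$ are negative.

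Take $f_1=g_1=1$, and take $f_3=g_3$ so large that the $q$-weighted mean of $t$ over the corners lies in $(t_{11},t_{33})$. For small $\eta$, set $w_{13}=w_{31}=\eta$. Choose $w_{11}$ and $w_{33}$ to preserve the total mass and the $t$-moment of the corners. These two entries have positive limits as $\eta\to0$.

The changes at the corners sum to zero. Their effect on all margins can therefore be cancelled by changes at $12,32,21,23$ that do not depend on $f_2$ or $g_2$. As $f_2=g_2\to\infty$, these last changes become negligible relative to $q$. Finally, put $w_{22}=\eta^{-1/2}q_{22}$. All four log odds ratios then equal $\frac12\log(1/\eta)+O(1)$, as required.

*Step 2: a smooth density.* Choose a smooth $s$ with $s(x_i,y_j)=\log w_{ij}$ and $s_{xy}\ge M$. To do so, add nonnegative bumps to the constant $M$ until its integrals over the four grid rectangles equal the log odds ratios. Then integrate in both variables and add suitable polynomials in $x$ and in $y$. The negative sign is handled in the same way.

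Let $f_n,g_n$ be smooth positive densities converging weakly to the uniform laws on $\{x_i\}$ and $\{y_j\}$, and put $h_n=f_ng_ne^s$. Let $R_n$ have density $f_ng_n1_{\mathcal A}$. Using $R_n$ as the reference measure changes the profile likelihood only by a constant; call the result $L_n$.

Since the grid avoids $\partial\mathcal A$, the measures $R_n$ converge weakly to a uniform measure $R$ on $E$. Likewise the truncated laws $P_n$ converge to the normalized table $P\propto w|_E$. Let $L$ be the profile likelihood of this table. Holding $\mathbf f,\mathbf g$ fixed gives $\liminf L_n(\theta)\ge L(\theta)$.

For the opposite bound, let $Q$ be the positive table attaining (3) at $\theta$. Choose intervals $U_{in}$ and $V_{jn}$ shrinking to $x_i$ and $y_j$ so slowly that their masses under $f_n$ and $g_n$ tend to $1/3$. Set

$$Q_n=P_n+\sum_{ij\in E}(Q_{ij}-P_{ij})\,R_n(\,\cdot\mid U_{in}\times V_{jn}).$$

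For large $n$ these boxes lie in $\mathcal A$. The conditional laws are then products, so $Q_n$ has the marginals of $P_n$. On each box, $dQ_n/dR_n$ converges uniformly to the corresponding value of $dQ/dR$. Off the boxes it is positive and bounded, and the $R_n$-mass there tends to zero.

Inserting $Q_n$ in (3) gives $\limsup L_n(\theta)\le L(\theta)$. Hence $\theta^*(h_n)\to\theta_0$.

*Step 3: the exact value.* Apply Steps 1 and 2 to $\theta_0\pm1$ to obtain densities $h_-$ and $h_+$ whose fitted values lie on either side of $\theta_0$. The path $h_-^{1-t}h_+^t$, $0\le t\le1$, preserves the bound on $\gamma$. Its truncated densities $p_t$ take values in some $[1/K,K]$ on $\mathcal A$ and vary continuously in the supremum norm.

We have $p_tu-e^u\le K'-|u|/K$ for a constant $K'$. For fixed $\theta$, the supremum defining $L(\theta)$ can thus be restricted to a bounded subset of $L^1(\mathcal A)$, the same for all $t$. So $L(\theta)$ is continuous in $t$, and hence so is $\theta^*$. The intermediate value theorem completes the proof. □

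## 3 Inference for the Sign

We prove the converse first for tables, and then pass to densities.

### 3.1 Incomplete Tables

A *pattern* is a set $E\subset\{1,\dots,m\}\times\{1,\dots,k\}$, with columns indexed by $x$ and rows by $j$. We identify a column with the set of rows that it meets in $E$, and conversely. A *table* is positive on $E$ and zero elsewhere. It is TP2 if (2) holds whenever all four cells lie in $E$.

The *fit* of a table $p$ is the unique table with the same margins that has the form $q_{xj}=f_xg_j$ on $E$. It is the maximum entropy table with those margins. Call $E$ *safe* if every TP2 table satisfies

$$\sum_{x>a,\ j>b}(p_{xj}-q_{xj})\ge0\qquad\text{for all }a,b. \tag{4}$$

The next proof is a minimum principle. We enlarge the family of inequalities (4) until it is closed under moving up or down one row.

**Lemma 2.** *If every column of $E$ is an interval and every figure eight is filled, then $E$ is safe.*

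*Proof.* Let $O(r,r')$ be the set of columns containing rows $r$ and $r'$. Put $S_j=O(j,j+1)$, with $S_0=S_k=\emptyset$, and define

$$c_j(x)=\sum_{i>j}(p_{xi}-q_{xi}).$$

Because the margins agree and the columns are intervals, $c_j$ vanishes off $S_j$ and sums to zero. For a nonempty set $U$ of columns, write $f(U)=\sum_Uf_x$ and $\bar c_j(U)=\sum_Uc_j(x)/f(U)$. Put

$$\Phi_j(U,V)=\bar c_j(V)-\bar c_j(U).$$

A *split at $j$* is a pair of nonempty sets $U,V$, with $U$ entirely to the left of $V$, such that $U\cup V=O(r,r')$ for some $r\le j<r'$. For a split of $S_j$ itself,

$$-\bar c_j(U)=\frac{f(V)}{f(S_j)}\Phi_j(U,V),\qquad \bar c_j(V)=\frac{f(U)}{f(S_j)}\Phi_j(U,V). \tag{5}$$

So (4) follows if $\Phi_j\ge0$ for every $j$ and every split at $j$.

Suppose instead that the minimum over all of these is $-\mu<0$. Choose a minimizing $(j,U,V)$ with $j$ as large as possible. We claim that

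$$\Phi_{j+1}(U,V)>-\mu,\qquad\Phi_{j-1}(U,V)\ge-\mu. \tag{6}$$

If $U\cup V\subset S_{j+1}$, then $(U,V)$ is also a split at $j+1$, and the first inequality follows from the choice of $j$.

Otherwise $r'=j+1$. Put $U'=U\cap S_{j+1}$ and $V'=V\cap S_{j+1}$, so that $U'\cup V'=O(r,j+2)$. Let $\alpha=f(U')/f(U)$ and $\beta=f(V')/f(V)$. Suppose that $\alpha\ge\beta$, so that $\beta<1$. If $\alpha=0$, then $\Phi_{j+1}(U,V)=0$. If $\alpha>0$, then

$$\Phi_{j+1}(U,V)=\beta\,\Phi_{j+1}(U',V')-(\alpha-\beta)\,\bar c_{j+1}(U'), \tag{7}$$

where the first term is omitted when $V'$ is empty. That term is at least $-\beta\mu$, because $(U',V')$ is a split at $j+1$.

The hypothesis on figure eights forces $U'$ to be an initial segment of $S_{j+1}$. If it were not, there would be $x_1<x_2$ with $x_1\in S_{j+1}\setminus U'$ and $x_2\in U'$. Then $x_1\notin V'$, so column $x_1$ misses row $r$. Choose any $x_3\in V\setminus V'$. Of the rows $j+2,\ j+1,\ r$, column $x_1$ contains just the first two, column $x_2$ contains all three, and column $x_3$ contains just the last two. This is a figure eight with both outer corners missing.

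Thus (5) gives $-\bar c_{j+1}(U')>-\mu$; if $U'=S_{j+1}$, the left side is zero. When $\alpha>\beta$, it follows that (7) exceeds $-\alpha\mu\ge-\mu$. When $\alpha=\beta$, it is at least $-\beta\mu>-\mu$.

The case $\beta>\alpha$ is symmetric, with $V'$ a final segment of $S_{j+1}$. The same argument with the rows $j-1,\ j,\ r'$ proves the second inequality in (6). There, equality is possible when $(U,V)$ remains a split.

Finally, write $p(U,j)=\sum_Up_{xj}$. Every column in $U\cup V$ contains rows $j$ and $j+1$, so the contributions of $q$ cancel in the following differences:

$$\frac{p(V,j)}{f(V)}-\frac{p(U,j)}{f(U)}=\Phi_{j-1}-\Phi_j\ge0,\qquad \frac{p(V,j+1)}{f(V)}-\frac{p(U,j+1)}{f(U)}=\Phi_j-\Phi_{j+1}<0.$$

Hence $p(U,j)\,p(V,j+1)<p(V,j)\,p(U,j+1)$. Summing (2) over $U\times V$ gives the opposite inequality. □

**Lemma 3.** *If the columns of $E$ are nested and every figure eight is filled, then $E$ is safe.*

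*Proof.* The hypotheses survive transposition and the deletion of rows or columns. We use induction on $m+k$. A row or column with at most one cell has $p=q$ and can be deleted. A complete pattern is safe by Lemma 2. Assume that neither case occurs.

After transposing if necessary, there is a proper set $I$ of at least two consecutive columns with the following property: every row that meets a column outside $I$ contains $I$. To see this, note that the smallest row has at least two cells, and its columns are complete. If the complete columns are consecutive, take them as $I$.

Otherwise some incomplete column lies between two complete ones. Its rows are consecutive, since a gap would be the missing crossing of a figure eight. By nestedness, any column that meets another row contains all of these rows. They therefore serve as $I$ in the transposed pattern.

Let $p'$ be obtained from $p$ by replacing the columns in $I$ with their own fit. Normalize the column factors of that fit so that $f(I)=1$. By induction, $p-p'$ has nonnegative quadrant sums.

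Next, let $\bar p$ be obtained from $p$ by adding the columns in $I$ into a single column $*$. Its pattern is $E$ with all but a largest column of $I$ deleted. The property of $I$ shows that $\bar p$ is TP2. By induction, $\bar p$ and its fit $\bar q$ satisfy (4).

Define $q=\bar q$ outside $I$. For $x\in I$, put $q_{xj}=f_x\bar q_{*j}$ in the rows containing $I$, and $q_{xj}=p'_{xj}$ in the other rows. Those other rows meet only columns of $I$, so $\bar q_{*j}=\bar p_{*j}$ there. Thus $q$ factorizes on $E$, and

$$p'_{xj}-q_{xj}=f_x(\bar p_{*j}-\bar q_{*j})\qquad\text{for all }x\in I\text{ and all }j.$$

It follows that $q$ has the margins of $p$ and is its fit. Each quadrant sum of $p'-q$ is a convex combination of quadrant sums of $\bar p-\bar q$, and so is nonnegative. Adding $p-p'$ gives (4). □

### 3.2 Passing to Densities

**Theorem 2.** *Let $\mathcal A$ be doubly truncated or nested, and suppose that every figure eight in $\mathcal A$ is filled. If $h$ satisfies (2) whenever the four points lie in $\mathcal A$, then*

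$$P(X>a,Y>b)\ge Q_0(X>a,Y>b)\qquad\text{for all }a,b. \tag{8}$$

*Consequently $\theta^*\ge0$, and $\theta^*>0$ unless $h$ factorizes almost everywhere on $\mathcal A$.*

*Proof.* Divide the square into $m^2$ equal cells, and mark the point at a common relative position in each. Let $p_m$ be the step function that agrees with $p$ at the marked points. If the position is uniformly random, continuity of translation in $L^1$ gives $\mathrm E\|p_m-p\|_1\to0$. Fix positions for which $p_m\to p$ in $L^1$, and normalize each $p_m$.

The marked points in $\mathcal A$ form a pattern covered by Lemma 2 or Lemma 3. Let $Q_m$, with step density $q_m$, be the fit of $p_m$. Then $p_m$ and $q_m$ satisfy the quadrant inequalities for all $a,b$, by bilinear interpolation.

Since $\log q_m$ is additive on its support,

$$0\le\int q_m\log q_m=\int p_m\log q_m\le\int p_m\log p_m\le K$$

for a constant $K$. The $q_m$ are therefore uniformly integrable, and a subsequence converges weakly in $L^1$ to the density $q$ of some $Q\in\Gamma$. This $Q$ satisfies (8) in place of $Q_0$.

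Each $p_m$ is bounded below on its support, uniformly in $m$. So the part of that support outside $\mathcal A$ has area tending to zero, and $q=0$ off $\mathcal A$. Also $\int p_m\log(p_m/q_m)\le K$, so lower semicontinuity of relative entropy gives $q>0$ almost everywhere on $\mathcal A$. It remains to show that $Q=Q_0$.

We first show that $q$ factorizes. A *box* is an open rectangle $U\times V$ whose closure lies in $\mathcal A$. On any box, $Q_m=F_m\otimes G_m$ for large $m$, where $F_m$ and $G_m$ are the measures given by the factors of the fit. Join two boxes if their projections overlap on either axis. The resulting classes are countable in number and have disjoint projections, so we may treat them separately.

Within a class, rescale the factors so that $F_m(U)=1$ for one box $U\times V$. The identity $Q_m(B\times B')=F_m(B)G_m(B')$ shows that $F_m$ and $G_m$ converge setwise on $U$ and $V$, to finite measures with positive densities. If another box $U'\times V'$ has $U\cap U'\ne\emptyset$, then

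$$G_m(V')=Q_m\big((U\cap U')\times V'\big)\big/F_m(U\cap U')$$

has a finite positive limit, and the convergence extends to that box. Overlaps on the other axis are handled likewise. Hence $\log q=\phi(x)-\psi(y)$ almost everywhere on $\mathcal A$, for finite Borel functions $\phi$ and $\psi$.

These functions need not be integrable, so we use a truncation familiar from optimal transport (Schachermayer and Teichmann 2009). Clip $\phi$ and $\psi$ to $[-N,N]$, and let $u_N$ be the difference of the clipped functions. It lies between $0$ and $\log q$. For any $Q'\in\Gamma$, dominated convergence gives

$$H(Q')\ge1+\mathrm E_{Q'}u_N-\int_{\mathcal A}e^{u_N}=1+\mathrm E_Qu_N-\int_{\mathcal A}e^{u_N}\longrightarrow H(Q).$$

Thus $Q=Q_0$, which proves (8).

The integral over $(a,b)$ of the difference between the two sides of (8) is $\mathrm E_PXY-\mathrm E_{Q_0}XY$. It is positive unless $P=Q_0$, in which case $h$ factorizes. Lemma 1 completes the proof. □

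**Remark 3.** Say that a region *preserves the sign* if $\theta^*\ge0$ for every TP2 density. By Theorems 1 and 2, a doubly truncated or nested region preserves the sign if and only if all its figure eights are filled. Reflection gives the same criterion for negative dependence.

### 3.3 The Cost of Protecting the Sign

Other estimators get the sign right on every region. Call two observations comparable if they remain in $\mathcal A$ when their $y$-values are exchanged, as in Efron and Petrosian (1999). Consider the pairwise conditional likelihood of Liang and Qin (2000), restricted to such pairs.

For smooth $h$, a comparable pair spanning a rectangle $B$ is concordant with probability $\sigma(\int_B\gamma)$, where $\sigma$ is the logistic function. The population score equation is

$$\mathrm E\Big[1_{\rm comparable}\,|B|\,\Big\{\sigma\Big(\int_B\gamma\Big)-\sigma(\theta|B|)\Big\}\Big]=0,$$

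and its root lies between $\min\gamma$ and $\max\gamma$.

We now show that no such remedy is free. For a product density $h_0$ with truncated law $P_0$, put

$$J(v)=\inf_{\mathbf f,\mathbf g}\mathrm E_0\{v(X,Y)-\mathbf f(X)-\mathbf g(Y)\}^2,$$

with the infimum over smooth functions. The semiparametric variance bound for $\theta$ at $h_0$ is $1/J(xy)$.

**Theorem 3.** *Let $\mathcal A$ be doubly truncated and contain an unfilled figure eight. For every $K>0$ there is a smooth positive product density $h_0$ with the following property. Let $T$ be a functional of the truncated law such that*

1. *$T=\theta$ for smooth densities of the form (1);*
2. *$T\ge0$ for smooth TP2 densities;*
3. *$T$ has an influence function $\zeta\in L^2(P_0)$ at $h_0$, meaning that $\frac{d}{d\tau}T(h_0e^{\tau v})\big|_{\tau=0}=\mathrm E_0\zeta v$ for every smooth $v$.*

*Then $\mathrm E_0\zeta^2\ge K/J(xy)$.*

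*Proof.* By the first and third conditions, $\zeta$ is orthogonal to smooth additive functions and $\mathrm E_0\zeta XY=1$. By the second, $\mathrm E_0\zeta s\ge0$ whenever $s$ is smooth and $s_{xy}\ge0$. Cauchy–Schwarz then gives

$$\mathrm E_0\zeta^2\cdot J(xy+s)\ge1.$$

It suffices to make $J(xy+s)/J(xy)$ arbitrarily small.

Take the grid, $C$ and $\Delta\neq0$ as in the proof of Theorem 1. The cross-sections are intervals, so the crossing is present and both outer corners are missing. Let $s_{xy}$ be a nonnegative bump in the smaller loop, with integral $|\Delta|$. Then $\sum C\,(xy+s)=0$, so $xy+s$ agrees with a smooth additive function at the six points of the figure eight.

Let $h_0=f_ng_n$, where now $f_n$ and $g_n$ converge weakly to laws on the grid coordinates with weights proportional to $(1,\epsilon,1)$. The crossing has limiting mass $O(\epsilon^2)$, so $\limsup_nJ(xy+s)=O(\epsilon^2)$.

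With slowly shrinking boxes $B_{ij}=U_{in}\times V_{jn}$, the function $\chi=\sum C_{ij}1_{B_{ij}}/P_0(B_{ij})$, summed over the six points, is orthogonal to all additive functions. Also $\mathrm E_0\chi XY\to\Delta$, and $\lim_n\mathrm E_0\chi^2=O(1/\epsilon)$. By Cauchy–Schwarz, $\liminf_nJ(xy)$ is at least a constant times $\epsilon$. Take $\epsilon$ small and then $n$ large. □

## 4 Results

### 4.1 Common Shapes

**Corollary.**

*(a) A region $\{y<b(x)\}$ given by one-sided truncation preserves the sign, whether or not $b$ is monotone.*

*(b) Suppose that, over some interval of $x$, the cross-sections are nonempty intervals whose two endpoints are continuous and strictly monotone in the same direction. Then the region contains an unfilled figure eight.*

*(c) A convex region preserves the sign if and only if it is nested.*

*(d) The interior of a simple polygon, no two of whose vertices share a coordinate, contains an unfilled figure eight.*

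*Proof.* Interval cross-sections supply the crossing of every figure eight, and nested cross-sections supply an outer corner. This proves (a) and the sufficiency in (c).

Write the cross-section at $x_i$ as $(l_i,r_i)$. An unfilled figure eight exists whenever $x_2$ lies between $x_1$ and $x_3$ and

$$\max(l_1,l_2)<l_3<r_1<\min(r_2,r_3). \tag{9}$$

One simply places $y_1,y_2,y_3$ in the three successive gaps. In (b), three nearby points, suitably labelled, satisfy (9).

A convex region that is not nested has cross-sections with $l_1<l_3$ and $r_1<r_3$. If $l_3\ge r_1$, move $x_3$ to just short of the first point, starting from $x_1$, at which the lower endpoint reaches $r_1$. By continuity we then have $l_1<l_3<r_1<r_3$. Convexity gives (9) for any intermediate $x_2$, which proves (c).

For (d), cut the polygon into vertical strips at its vertices. As $x$ increases, each edge either enlarges or reduces the cross-section. The first strip has an enlarging edge, the last has a reducing edge, and adjacent strips share an edge. So some strip has edges of both types, and one edge of such a pair can be taken to be the lowest.

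Fix $x_2$ in that strip, and $y_2$ in the lowest interval of its cross-section. Take $x_1<x_2<x_3$ close together. In the cross-section at $x_2$, choose $y_1$ very near the reducing edge and $y_3$ very near the enlarging edge. This gives a figure eight with both outer corners missing. □

For example, a disc preserves the sign, but a tilted noncircular ellipse does not.

### 4.2 The Simulation Region

The simulations in Schafer (2006) use the part of the square where $y>x-0.2$ and $(x-0.6)^2+(y-0.4)^2>0.07$, up to its boundary. Put $\rho=\sqrt{0.035}$.

For $x<0.6-\rho$, the cross-sections decrease with $x$ and contain $(0.4+\rho,1)$. For larger $x$, they are intervals $(b(x),1)$ with $b(x)\ge0.4+\rho$. The region is therefore nested.

A missing crossing would have a point of $\mathcal A$ directly below it, which forces $x_2<0.6-\rho$. It could then have no point of $\mathcal A$ directly to its right. So every figure eight is filled, and Theorem 2 applies. No TP2 density could have given a negative $\theta^*$ on this region, including the misspecified Case III of that paper.

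### 4.3 The SDSS Quasar Region

The limits on absolute magnitude at redshift $z$ are $\max(-29.28-d(z),-27.59)$ and $\min(-26.26-d(z),-22.12)$, where

$$d(z)=2.43\log\big(1+z-\sqrt{1+z}\big)-0.61\log(1+z).$$

With natural logarithms, $d$ increases from about $-3.92$ to $-2.25$ on $0.4\le z\le0.8$. Both limits are strictly decreasing there. After rescaling to the unit square, part (b) of the Corollary shows that Theorems 1 and 3 apply. The cause is that the survey has a bright limit as well as a faint one, and the two move together with distance.

## 5 Discussion

Under one-sided truncation, the sign of the fitted $\theta$ is correct for every TP2 density, so it does not rely on model (1). A second limit moving in the same direction removes this protection. Theorem 3 shows that changing to another efficient estimator cannot restore it. On such a region it is sensible to report the pairwise estimate of Section 3.3 alongside the likelihood fit.

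These results do not say that the published quasar estimate has the wrong sign. The densities constructed in Theorem 1 are strongly multimodal, although the example in Section 2.2 shows that a simple density can suffice on some regions. The results also concern small bandwidths, and smoothing at a fixed bandwidth adds a bias of its own.

Filled figure eights are necessary for preserving the sign on every region. We have proved them sufficient for doubly truncated regions and for nested regions. Whether they suffice for all connected regions remains open.

## References

Csiszár, I. (1975), "I-Divergence Geometry of Probability Distributions and Minimization Problems," *Ann. Probab.*, 3, 146–158.

de Chaisemartin, C. and D'Haultfœuille, X. (2020), "Two-Way Fixed Effects Estimators with Heterogeneous Treatment Effects," *Am. Econ. Rev.*, 110, 2964–2996.

Efron, B. and Petrosian, V. (1999), "Nonparametric Methods for Doubly Truncated Data," *J. Am. Stat. Assoc.*, 94, 824–834.

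Goodman, L. (1968), "The Analysis of Cross-Classified Data: Independence, Quasi-Independence, and Interactions in Contingency Tables with or without Missing Entries," *J. Am. Stat. Assoc.*, 63, 1091–1131.

Holland, P. and Wang, Y. (1987), "Dependence Function for Continuous Bivariate Densities," *Commun. Stat. Theory Methods*, 16, 863–876.

Lehmann, E. (1966), "Some Concepts of Dependence," *Ann. Math. Stat.*, 37, 1137–1153.

Liang, K.-Y. and Qin, J. (2000), "Regression Analysis under Non-Standard Situations: A Pairwise Pseudolikelihood Approach," *J. R. Stat. Soc. B*, 62, 773–786.

Sarkar, S. (1989), "Quasi-Independence in Ordinal Triangular Contingency Tables," *J. Am. Stat. Assoc.*, 84, 592–597.

Schachermayer, W. and Teichmann, J. (2009), "Characterization of Optimal Transport Plans for the Monge–Kantorovich Problem," *Proc. Am. Math. Soc.*, 137, 519–529.

Schafer, C. (2006), "Semiparametric Bivariate Density Estimation with Irregularly Truncated Data," Technical Report 842, Department of Statistics, Carnegie Mellon University.

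Sion, M. (1958), "On General Minimax Theorems," *Pacific J. Math.*, 8, 171–176.

Tenzer, Y., Mandel, M. and Zuk, O. (2019), "Testing Independence under Biased Sampling," arXiv:1912.05769.

Tsai, M.-T. and Sen, P. (1995), "A Test of Quasi-Independence in Ordinal Triangular Contingency Tables," *Stat. Sinica*, 5, 767–780.

Tsai, W.-Y. (1990), "Testing the Assumption of Independence of Truncation Time and Failure Time," *Biometrika*, 77, 169–177.
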